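\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,fullpage,bm,physics,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{A Product Lower Bound for Learning Quantum Measurement Outcomes in Reverse Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gong and Aaronson studied how many copies of a $d$-dimensional state are needed to learn the outcome distributions $\bm p_1,\dots,\bm p_M$ of $M$ measurements with $K$ outcomes each. Their upper bound multiplies $K$ by logarithms of $M$, while their lower bound only adds $K$ and $\log M$. We show that a product is unavoidable once their total variation guarantee is strengthened to $D(\bm b_i\|\bm p_i)\le\epsilon$, where $\bm b_i$ is the estimate. For commuting measurements, $O((K+\log(M/\delta))/\epsilon)$ copies achieve this with probability $1-\delta$. For $3\le K\le d$, $\epsilon\le1/12$ and $\delta\le1/3$, we construct projective measurements that require
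\[
\Omega\Big(\frac K\epsilon\cdot\min\Big\{M,\ \log\frac{MK}{\delta},\ d+\log\frac1\delta\Big\}\Big)
\]
copies, even if the state is pure, the measurements are known in advance, and all copies are measured jointly. For $\delta\ge2^{-K}$, we match this bound up to a constant for pure states with $d=O(K)$, and up to a factor $O(\log(MK))$ for mixed states with $\log M\le d$. For total variation distance itself, we give an exponential gap between commuting and noncommuting measurements at the very low accuracy $\epsilon=1-1/(4\sqrt K)$.
\end{abstract}

\section{Introduction}

A classical sample can be reused for any number of statistical questions. A copy of a quantum state generally cannot, since measuring it in one way spoils it for another. \textit{Quantum state tomography} gets around this by reconstructing the whole $d$-dimensional state $\rho$, at a cost of $\Theta(d^2)$ copies \cite{HHJWY,OW}. Aaronson's \textit{shadow tomography} \cite{Aar} asks only for the acceptance probabilities of $M$ known two-outcome measurements, each to within $\pm\epsilon$. This can now be done with $\tilde O(\log M\sqrt{\log d}/\epsilon^3)$ copies \cite{COPW}, or with $O(\log^2M/\epsilon^2)$ copies in any dimension \cite{JHL,GPSTW}. The best lower bound, $\Omega(\log M/\epsilon^2)$, already holds for commuting measurements.

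Gong and Aaronson \cite{GA} extended the problem to measurements with $K$ outcomes. They learn every outcome distribution to total variation distance $\epsilon$, with failure probability $\delta$, from
\[
\tilde O\big(K\cdot\log^2M\cdot\log d\cdot\log(1/\delta)/\epsilon^4\big)
\]
copies. Their lower bound involves only the sum $K+\log M$, which is the classical rate. For total variation distance the sum is close to the truth: applying Ref.~\cite{COPW} to all $M2^K$ unions of outcomes takes $\tilde O((K+\log M)\sqrt{\log d}/\epsilon^3)$ copies.

Classically, however, $K+\log M$ samples give more than closeness in total variation. At this rate the empirical distributions also converge in relative entropy, and they never put weight on an outcome that cannot occur. We ask whether the quantum guarantee can be improved in the same way, and at what cost.

\subsection{Our Results}

Write $D(\bm b\|\bm p)=\sum_jb_j\log(b_j/p_j)$ for the relative entropy, with natural logarithms.

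\begin{problem}\label{prob:KL}
(Shadow Tomography in Reverse Relative Entropy) We are given copies of an unknown $d$-dimensional state $\rho$ and descriptions of POVMs $\mathcal M_i=(E_{i,1},\dots,E_{i,K})$ for $i\in[M]$. Let $\bm p_i$ be the distribution with entries $p_{i,j}=\Tr(E_{i,j}\rho)$. Output distributions $\bm b_1,\dots,\bm b_M$ such that, with probability at least $1-\delta$, we have $D(\bm b_i\|\bm p_i)\le\epsilon$ for all $i$.
\end{problem}

The estimate is the first argument, as in Sanov's theorem and the likelihood-ratio test. This order is essential to our lower bound. By Pinsker's inequality, a solution with error $2\epsilon^2$ solves the problem of Ref.~\cite{GA} with error $\epsilon$. If the measurements commute, a theorem of Agrawal \cite{Agr} shows that
\begin{equation}\label{eq:classical}
N=O\Big(\frac{K+\log(M/\delta)}{\epsilon}\Big)
\end{equation}
copies suffice for Problem~\ref{prob:KL}. We first show that for general measurements the stronger guarantee is still available at a cost nearly linear in $K$.

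\begin{theorem}\label{thm:upper}
For $K\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/3$, each of the following numbers of copies suffices for Problem~\ref{prob:KL}:
\begin{itemize}
\item[(a)] $O\big(M(K+\log(M/\delta))/\epsilon\big)$, by treating the measurements separately;
\item[(b)] $O\big(K\log(MK)\log(MK/\delta)/\epsilon\big)$;
\item[(c)] $O\big((d+K\min\{\log(MK/\delta),\,d+\log(1/\delta)\})/\epsilon\big)$, if $\rho$ is promised to be pure.
\end{itemize}
\end{theorem}

Part (b) is a reduction to Refs.~\cite{JHL,GPSTW}. As in the bound of Gong and Aaronson, and unlike in Eq.~\eqref{eq:classical}, parts (b) and (c) multiply $K$ by $\log M$ and by $\log(1/\delta)$. Our main result is that both products are necessary.

\begin{theorem}\label{thm:lower}
Let $3\le K\le d$, $M\ge1$, $0<\epsilon\le1/12$ and $0<\delta\le1/3$. There are $M$ projective $K$-outcome measurements on $\mathbb C^d$ for which every strategy for Problem~\ref{prob:KL} uses
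\[
N=\Omega\Big(\frac K\epsilon\cdot\min\Big\{M,\ \log\frac{MK}{\delta},\ d+\log\frac1\delta\Big\}\Big)
\]
copies. This holds even if $\rho$ is promised to be pure and any joint measurement of $\rho^{\otimes N}$ is allowed.
\end{theorem}

\begin{corollary}\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:lower}, suppose also that $\delta\ge2^{-K}$. For pure states with $d=O(K)$, the worst-case sample complexity of Problem~\ref{prob:KL} is
\[
\Theta\Big(\frac K\epsilon\cdot\min\Big\{M,\ \log\frac{MK}\delta,\ K\Big\}\Big).
\]
For mixed states with $\log M\le d$, Theorem~\ref{thm:lower} is tight up to a factor $O(\log(MK))$.
\end{corollary}

Take $\epsilon$ and $\delta$ constant. For $M\le\log K$, no strategy beats spending fresh copies on each measurement by more than a constant factor in the worst case. For $M=2^K$, we need $\Omega(K^2)$ copies where commuting measurements need $O(K)$.

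The proof uses two constructions, and each has a further consequence. The first shows that when the error is measured in expectation, shadow tomography gives no saving for any $M$.

\begin{theorem}\label{thm:risk}
Let $3\le K\le d$ and $0<\epsilon\le1/12$. In the worst case, $\Theta(MK/\epsilon)$ copies are necessary and sufficient to ensure $\mathbb E\,D(\bm b_i\|\bm p_i)\le\epsilon$ for every $i$ and every state. For commuting measurements, $O(K/\epsilon)$ copies suffice.
\end{theorem}

The second applies to a much weaker task. Call outcome $j$ of $\mathcal M_i$ \textit{possible} if $p_{i,j}>0$.

\begin{theorem}\label{thm:one}
There is a constant $C$ such that the following holds for $d\ge C$ and $M\ge d^C$. Given $M$ orthonormal bases of $\mathbb C^d$ and an unknown pure state, naming one possible outcome of every basis, with overall success probability $2/3$, takes $\Theta(d\min\{d,\log M\})$ copies in the worst case.
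\end{theorem}

For commuting measurements, one copy solves this task. With $M=2^d$ general bases it takes $\Theta(d^2)$ copies, although $O(d)$ copies determine the entire pure state to constant trace distance.

These lower bounds rely on forbidding impossible outcomes, and they give nothing for total variation distance at constant accuracy. Our last result shows that noncommutativity does have a cost in the original problem of Ref.~\cite{GA}, when the allowed error is close to one.

\begin{theorem}\label{thm:TV}
Let $K=d\ge400$ be prime, $M=K+1$ and $\epsilon=1-1/(4\sqrt K)$. Consider learning all $\bm p_i$ to total variation distance $\epsilon$ with success probability $2/3$, for a possibly mixed state. For any commuting measurements, $O(\log K)$ copies suffice. For a complete set of mutually unbiased bases, $\Omega(K^{1/4})$ copies are necessary.
\end{theorem}

\subsection{Techniques}

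We prove Theorem~\ref{thm:lower} for the following easier problem.

\begin{problem}\label{prob:list}
(Outcome Listing) In the setting of Problem~\ref{prob:KL}, output sets $R_1,\dots,R_M\subseteq[K]$ such that, with probability at least $1-\delta$, the following hold for every $i$:
\begin{itemize}
\item every outcome in $R_i$ is possible;
\item $\bm p_i(R_i)\ge1-\epsilon$.
\end{itemize}
\end{problem}

A classical learner meets the first condition by listing what it has seen. A quantum learner that saves copies must list outcomes of measurements that it never performed. We show that it is then likely to list an impossible one.

Our first construction has about $K/2$ two-dimensional blocks, each hiding a root of unity. Every listed outcome amounts to a claim that some block does not hide a particular root. If $t$ copies fall in a block, the learner's posterior on its root is the squared modulus of a polynomial of degree at most $t$. Interpolation bounds from below the weight that this posterior gives to any $t+1$ roots. The resulting risks accumulate over the blocks, which gives the term $K\min\{M,\log(K/\delta)\}$.

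Our second construction hides strings of $n\approx\log M$ signs in small amplitudes. An outcome is impossible exactly when a hidden string has inner product $-n/2$ with a string attached to that outcome. By the Frankl--R\"odl theorem \cite{FR}, a correct choice of one outcome per measurement confines some hidden string to an exponentially small set. The amplitudes are so small that this takes $\Omega(Kn/\epsilon)$ copies.

For the upper bounds, we estimate every $\sqrt{p_{i,j}}$, lower each estimate by its error bar, and renormalize.

\subsection{Related Works}

\textbf{The cost of noncommutativity.} Grewal et al.~\cite{GPSTW} ask whether noncommuting observables take asymptotically more copies to estimate than commuting ones. They point out that for variance the cost is at most a factor of two. Large gaps are known when only one or a few copies may be measured together \cite{CCHL,NTGK,Li}. We know of no earlier unbounded gap for estimating the outcome probabilities of a known list with unrestricted measurements. Our results do not settle the question for two-outcome measurements with additive error.

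\textbf{Relation problems.} The closest precedent for Theorem~\ref{thm:one} is due to Gilboa, Jain and McClean \cite{GJM}. They show that solving many instances of a relation such as hidden matching needs an amount of one-way quantum communication polynomial in the number of instances. Theorem~\ref{thm:one} concerns the regime with far more measurements than dimensions, where the number of copies exceeds the cost of tomography.

\textbf{State exclusion.} Ruling out states by means of impossible outcomes is the idea behind the Pusey--Barrett--Rudolph theorem \cite{PBR} and the exclusion game of Perry, Jain and Oppenheim \cite{PJO}. Combining exact quantum zeros with the Frankl--R\"odl theorem goes back to Buhrman, Cleve and Wigderson \cite{BCW}, who used it against classical protocols. We use the same combination against a quantum learner.

\section{Preliminaries}

\subsection{Classical Probability Theory}

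The total variation distance satisfies $1-d_{TV}(\bm b,\bm p)=\sum_j\min\{b_j,p_j\}$. Let $R$ be the support of $\bm b$. If $D(\bm b\|\bm p)$ is finite, then $p_j>0$ for all $j\in R$. Jensen's inequality also gives
\begin{equation}\label{eq:mass}
1-\bm p(R)\le-\log\bm p(R)\le D(\bm b\|\bm p).
\end{equation}
Hence the supports of a solution to Problem~\ref{prob:KL} solve Problem~\ref{prob:list} with the same parameters.

\begin{theorem}
(Agrawal \cite{Agr}) Let $\hat{\bm p}$ be the empirical distribution of $N$ independent samples from a distribution $\bm p$ on $[K]$. Then $\mathbb E\,e^{tD(\hat{\bm p}\|\bm p)}\le(1-t/N)^{-(K-1)}$ for $0\le t<N$.
\end{theorem}

Taking $t=N/2$ and applying the inequalities of Markov and Jensen, we get
\begin{equation}\label{eq:emp}
\Pr[D(\hat{\bm p}\|\bm p)>\epsilon]\le2^Ke^{-N\epsilon/2},\qquad \mathbb E\,D(\hat{\bm p}\|\bm p)\le2K/N.
\end{equation}

\subsection{Measurements and Strategies}

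A \textit{strategy} with $N$ copies is an arbitrary POVM on $\rho^{\otimes N}$ whose outcome is the output. It may depend on $\mathcal M_1,\dots,\mathcal M_M$. We allow the list to contain repeated measurements and zero operators $E_{i,j}$. An instance can therefore be padded to larger $M$ and $K$. It can be padded to larger $d$ by assigning the new dimensions to any one outcome.

We say that the measurements \textit{commute} if all the $E_{i,j}$ do. In that case the products $E_{1,j_1}\cdots E_{M,j_M}$ form a POVM, so one copy yields a sample from every $\bm p_i$. Eq.~\eqref{eq:emp} and a union bound then give Eq.~\eqref{eq:classical}. Eq.~\eqref{eq:emp} likewise gives Theorem~\ref{thm:upper}(a) and both upper bounds in Theorem~\ref{thm:risk}.

\section{Shadow Tomography in Reverse Relative Entropy}

This section proves parts (b) and (c) of Theorem~\ref{thm:upper}. Both rest on the following lemma.

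\begin{lemma}\label{lem:shrink}
Let $\bm p$ be a distribution on $[K]$ and $0<\epsilon\le1$. Suppose that $|a_j-\sqrt{p_j}|\le\tau_j$ for all $j$, where $\sum_j\tau_j^2\le\epsilon/64$. Put $q_j=\max\{a_j-\tau_j,0\}^2$ and $Z=\sum_jq_j$. Then $Z\ge1/2$, and $\bm b=\bm q/Z$ satisfies $D(\bm b\|\bm p)\le\epsilon$.
\end{lemma}
\begin{proof}
We have $0\le\sqrt{p_j}-\sqrt{q_j}\le2\tau_j$, and so $0\le p_j-q_j\le4\tau_j\sqrt{p_j}$. With all sums taken over the support of $\bm p$,
\[
\Delta:=\sum_j\frac{(p_j-q_j)^2}{p_j}\le16\sum_j\tau_j^2\le\frac\epsilon4.
\]
By Cauchy--Schwarz, $1-Z\le\sqrt\Delta\le1/2$. Also $\sum_jq_j^2/p_j=\Delta+2Z-1\le\Delta+Z^2$. Jensen's inequality now gives $D(\bm b\|\bm p)\le\log\sum_jb_j^2/p_j\le\Delta/Z^2\le\epsilon$.
\end{proof}

\subsection{Arbitrary States}

\begin{theorem}\label{thm:binary}
(Jeronimo, Huang and Liu \cite{JHL}; Grewal et al.~\cite{GPSTW}) In any finite dimension, the acceptance probabilities of $m\ge2$ known two-outcome measurements can all be estimated to within $\eta$, with failure probability $\delta$, from $O(\log m\log(m/\delta)/\eta^2)$ copies.
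\end{theorem}

We apply this to threshold tests on blocks of copies, as in Refs.~\cite{BO,GA}, and narrow overlapping intervals, as in Ref.~\cite{Li}. For each $(i,j)$ we maintain an interval containing $\sqrt{p_{i,j}}$, starting from $[0,1]$. At the start of round $\ell=0,1,\dots$, all intervals have width $w=(3/4)^\ell$.

Let $t=\lceil64/w^2\rceil$, and define a two-outcome test on $\rho^{\otimes t}$ as follows. Apply $\mathcal M_i$ to every copy, let $\hat p$ be the frequency of outcome $j$, and accept if $\sqrt{\hat p}$ is at least the midpoint of the interval. For $p=p_{i,j}>0$,
\[
\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/t,
\]
and the left side vanishes for $p=0$. Thus $|\sqrt{\hat p}-\sqrt p|\ge w/4$ has probability at most $1/4$. The test accepts with probability at most $1/4$ if $\sqrt p$ is in the lowest quarter of the interval, and at least $3/4$ if it is in the highest quarter.

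Use Theorem~\ref{thm:binary} on fresh copies of $\rho^{\otimes t}$ to estimate all $MK$ acceptance probabilities to within $1/5$. Discard the lowest quarter of an interval if its estimate is at least $1/2$, and the highest quarter otherwise. If the estimates are accurate, every interval still contains its target.

Stop after the least number $T$ of rounds with $(3/4)^T\le\tau:=\sqrt{\epsilon/(64K)}$, and apply Lemma~\ref{lem:shrink} to the midpoints. Round $T-u$ has $t=O(\tau^{-2}(9/16)^u)$, and we allow it failure probability $2^{-u}\delta$. The total failure probability is below $\delta$, and the number of copies is
\[
O(\tau^{-2})\sum_{u\ge1}\Big(\frac9{16}\Big)^u\log(MK)\log\frac{2^uMK}\delta=O\Big(\frac K\epsilon\log(MK)\log\frac{MK}\delta\Big).
\]
This proves part (b).

\subsection{Pure States}

Let $\rho=\ketbra{\psi}$. Hayashi's covariant measurement \cite{Hay} on $N$ copies returns a unit vector $\phi$ with density proportional to $|\langle\phi|\psi\rangle|^{2N}$. Thus $1-|\langle\phi|\psi\rangle|^2$ has the $\mathrm{Beta}(d-1,N+1)$ distribution, and the component of $\phi$ orthogonal to $\psi$ has an independent uniform direction. Up to a phase, we may therefore write
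\[
c\,\phi=\psi+\zeta/\sqrt\Gamma,\qquad 1\le c\le1+\|\zeta\|/\sqrt\Gamma.
\]
Here $\zeta$ is a standard complex Gaussian vector in $\psi^\perp$, $\Gamma$ is an independent $\mathrm{Gamma}(N+1)$ variable, and $c$ is the norm of the right side. Put $a_{i,j}=\|E_{i,j}^{1/2}\phi\|$. The triangle inequality gives
\[
|a_{i,j}-\sqrt{p_{i,j}}|\le\big(a_{i,j}\|\zeta\|+\|E_{i,j}^{1/2}\zeta\|\big)/\sqrt\Gamma.
\]

For $0\preceq E\preceq\mathbb I$ we have $\mathbb E\,e^{\langle\zeta|E|\zeta\rangle/2}=\prod_\lambda(1-\lambda/2)^{-1}\le e^{\Tr E}$, where $\lambda$ runs over the eigenvalues of $E$ compressed to $\psi^\perp$. Apply Markov's inequality to $\mathbb I$ and to each $E_{i,j}$. Except with probability $2\delta/3$, for all $i,j$,
\[
\|\zeta\|^2\le B:=2d+2\log\frac3\delta,\qquad
\|E_{i,j}^{1/2}\zeta\|^2\le B_{i,j}:=\min\Big\{B,\ 2\Tr E_{i,j}+2\log\frac{3MK}\delta\Big\}.
\]
A Chernoff bound gives $\Gamma\ge N/2$ except with probability $e^{-N/8}$, which is at most $\delta/3$ for our $N$. We can then take $\tau_{i,j}^2=4(a_{i,j}^2B+B_{i,j})/N$ in Lemma~\ref{lem:shrink}, and the learner can compute these numbers. Since $\sum_ja_{i,j}^2=1$ and $\sum_j\Tr E_{i,j}=d$,
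\[
\sum_j\tau_{i,j}^2\le\frac4N\Big(B+\min\Big\{KB,\ 2d+2K\log\frac{3MK}\delta\Big\}\Big).
\]
This is at most $\epsilon/64$ for $N$ as in part (c).

\section{The Lower Bound}

We analyze the two constructions in turn and then combine them. In this section, probabilities are taken over both the random state and the strategy's measurement.

\subsection{Few Measurements}

Let $\mathbb U_q$ denote the set of $q$-th roots of unity.

\begin{lemma}\label{lem:interp}
If $A\subseteq\mathbb U_q$ and $\phi$ is a complex polynomial of degree less than $|A|$, then
\[
\sum_{\omega\in A}|\phi(\omega)|^2\ge4^{-q}\sum_{z\in\mathbb U_q}|\phi(z)|^2.
\]
\end{lemma}
\begin{proof}
Write $\phi(z)=\sum_{\omega\in A}\phi(\omega)\ell_\omega(z)$, where $\ell_\omega(z)=\prod_{\omega'\in A\setminus\{\omega\}}\frac{z-\omega'}{\omega-\omega'}$. The product of $|\omega-\omega'|$ over all $\omega'\in\mathbb U_q\setminus\{\omega\}$ equals $q$, and each factor is at most $2$. So the denominator of $\ell_\omega$ has modulus at least $q2^{|A|-q}$, and $|\ell_\omega(z)|\le2^q/q$ on the unit circle. By Cauchy--Schwarz, $|\phi(z)|^2\le(4^q/q)\sum_{\omega\in A}|\phi(\omega)|^2$. Now sum over $z\in\mathbb U_q$.
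\end{proof}

Fix integers $L,m\ge1$ and $0<\epsilon\le1/4$, and set $\mu=4\epsilon$. We work in dimension $2L+1$, with basis vectors $\ket\bot$ and $\ket{g,0},\ket{g,1}$ for each \textit{block} $g\in[L]$. Split $\mathbb U_{2m}$ into $m$ pairs $\{\omega_i,-\omega_i\}$. Measurement $\mathcal M_i$ is the orthonormal basis consisting of $\ket\bot$ and the vectors
\[
\frac{\ket{g,0}-\omega\ket{g,1}}{\sqrt2},\qquad g\in[L],\ \omega=\pm\omega_i.
\]
We label these outcomes $(g,\omega)$. The unknown state is
\[
\ket\psi=\sqrt{1-\mu}\ket\bot+\sqrt{\frac\mu L}\sum_{g=1}^Le^{\mathrm i\theta_g}\,\frac{\ket{g,0}+z_g\ket{g,1}}{\sqrt2},
\]
where all $z_g\in\mathbb U_{2m}$ and $\theta_g\in[0,2\pi)$ are independent and uniform. Outcome $(g,\omega)$ has probability $\mu|\omega-z_g|^2/(4L)$, so it is impossible exactly when $\omega=z_g$. The two outcomes $(g,\pm\omega_i)$ have total probability $\mu/L$.

\begin{lemma}\label{lem:few}
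Suppose a strategy uses $N\le Lm/(320\epsilon)$ copies, and with probability at least $2/3$ its lists satisfy
\begin{equation}\label{eq:avg}
\frac1m\sum_{i=1}^m\big(1-\bm p_i(R_i)\big)\le\epsilon.
\end{equation}
Then it lists an impossible outcome with probability at least $\frac12\big(1-e^{-16^{-m}L/4}\big)$.
\end{lemma}
\begin{proof}
Group the terms of $\ket\psi^{\otimes N}$ by the numbers $\bm n=(n_1,\dots,n_L)$ of copies in the blocks:
\[
\ket\psi^{\otimes N}=\sum_{\bm n}\sqrt{P(\bm n)}\,e^{\mathrm i\bm n\cdot\bm\theta}\ket{\Phi_{\bm n}(\bm z)}.
\]
Here $P$ is the law of the block counts in $N$ independent draws that land in each block with probability $\mu/L$. The vector $\ket{\Phi_{\bm n}(\bm z)}$ has unit norm, and its coordinates are polynomials of degree at most $n_g$ in $z_g$. Averaging over $\bm\theta$ removes the cross terms between different $\bm n$, and the $\bm p_i$ do not depend on $\bm\theta$. So we may analyze the experiment in which $\bm n\sim P$ is drawn independently of $\bm z$, and the strategy measures $\ket{\Phi_{\bm n}(\bm z)}$.

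Refine the strategy's POVM into rank-one elements $\ketbra f$, each of which determines the lists. Let $A_g$ be the set of $\omega$ for which $(g,\omega)$ is listed. Call block $g$ \textit{exposed} if $|A_g|>n_g$. The set of exposed blocks depends only on $(\bm n,f)$.

We first show that many blocks are exposed. Under Eq.~\eqref{eq:avg}, there are at most $Lm/4$ pairs $(i,g)$ for which neither of $(g,\pm\omega_i)$ is listed. A block with $|A_g|\le m/2$ contributes at least $m/2$ such pairs. Hence at least $L/2$ blocks have $|A_g|>m/2$. The expected number of blocks with $n_g>m/2$ is at most $2N\mu/m\le L/40$, so this number exceeds $L/4$ with probability at most $1/10$. Therefore at least $L/4$ blocks are exposed with probability at least $2/3-1/10>1/2$.

Now condition on any $(\bm n,f)$ with at least $L/4$ exposed blocks. The conditional law of $\bm z$ is proportional to $|\langle f|\Phi_{\bm n}(\bm z)\rangle|^2$. If $g$ is exposed, Lemma~\ref{lem:interp} with $q=2m$ shows that $z_g\in A_g$ with probability at least $16^{-m}$, given any values of the other coordinates. By the chain rule, the probability that $z_g\notin A_g$ for all $g$ is at most $(1-16^{-m})^{L/4}\le e^{-16^{-m}L/4}$. Outside this event, an impossible outcome is listed.
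\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Only the lower bound remains. Use the construction with $L=\lfloor(K-1)/2\rfloor$, $m=M$, and $3\epsilon$ in place of $\epsilon$. Let $R_i$ be the support of $\bm b_i$. By Eq.~\eqref{eq:mass} and Markov's inequality, Eq.~\eqref{eq:avg} holds for $3\epsilon$ with probability at least $2/3$. Since the expected relative entropy is finite, an impossible outcome is listed with probability zero. Lemma~\ref{lem:few} then forces $N>LM/(960\epsilon)$.
\end{proof}

\subsection{Many Measurements}

We need the theorem on forbidden intersections, in the form recalled in Eq.~(1.1) of Ref.~\cite{DK} with $p=1/2$.

\begin{theorem}\label{thm:FR}
(Frankl and R\"odl \cite{FR}) For each $0<\eta<1/4$ there is $\gamma>0$ with the following property. Let $\ell$ be an integer with $\eta n\le\ell\le(1/2-\eta)n$. If $\mathcal F,\mathcal G$ are families of subsets of $[n]$ with $|A\cap B|\ne\ell$ for all $A\in\mathcal F$ and $B\in\mathcal G$, then $|\mathcal F||\mathcal G|\le4^ne^{-\gamma n}$.
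\end{theorem}

Let $X_n\subseteq\{\pm1\}^n$ be the set of strings with an even number of entries $-1$. It is a group of size $2^{n-1}$ under entrywise multiplication.

\begin{lemma}\label{lem:ip}
There are constants $c_0>0$ and $n_0\ge8$ such that the following holds for all $n\ge n_0$ divisible by $8$. If $U,V\subseteq X_n$ and $y\cdot v\ne-n/2$ for all $y\in U$ and $v\in V$, then $|U||V|\le e^{-c_0n}|X_n|^2$.
\end{lemma}
\begin{proof}
Identify each string with the set of its entries $-1$, so that $y\cdot v=n-2|y|-2|v|+4|y\cap v|$. Fix even sizes $|y|=a$ and $|v|=b$ within $n/32$ of $n/2$. For such pairs the hypothesis forbids the intersection size $(a+b)/2-3n/8$, which is an integer in $[3n/32,5n/32]$. By Theorem~\ref{thm:FR} with $\eta=1/16$, at most $4^ne^{-\gamma n}$ pairs in $U\times V$ have these sizes. By Hoeffding's inequality, at most $4^{n+1}e^{-n/512}$ pairs have a size outside this range. Thus
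\[
|U||V|\le4^n\big((n+1)^2e^{-\gamma n}+4e^{-n/512}\big),
\]
which gives the claim for large $n$.
\end{proof}

The next lemma limits what $N$ copies reveal about signs stored in small amplitudes.

\begin{lemma}\label{lem:dom}
Let $\ket1,\dots,\ket n$ be orthonormal and orthogonal to $\ket\varphi$, and let $\beta>0$. Suppose that $\ket{\psi_y}=\ket\varphi+\beta\sum_ay_a\ket a$ is a unit vector for $y\in\{\pm1\}^n$. Then there is an operator $W$ with $\Tr W\le e^{2n\beta\sqrt N}$ and $\ketbra{\psi_y}^{\otimes N}\preceq W$ for all $y$.
\end{lemma}
\begin{proof}
Expand the tensor power, and group the terms by the set $S$ of indices $a\in[n]$ that occur an odd number of times:
\[
\ket{\psi_y}^{\otimes N}=\sum_{S\subseteq[n]}\Big(\prod_{a\in S}y_a\Big)\ket{\xi_S}.
\]
The vectors $\ket{\xi_S}$ do not depend on $y$. Consider $N$ independent draws that give each index $a$ with probability $\beta^2$, and no index otherwise. Then $\|\xi_S\|^2$ is the probability that $S$ is the set of indices drawn an odd number of times. This requires every index in $S$ to be drawn, so a union bound over positions gives $\|\xi_S\|^2\le(N\beta^2)^{|S|}$. Hence
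\[
Z:=\sum_S\|\xi_S\|\le(1+\beta\sqrt N)^n\le e^{n\beta\sqrt N}.
\]
Put $W=Z\sum_S\ketbra{\xi_S}/\|\xi_S\|$, omitting zero vectors, so that $\Tr W=Z^2$. For every vector $f$, Cauchy--Schwarz gives $\big(\sum_S|\langle f|\xi_S\rangle|\big)^2\le\langle f|W|f\rangle$. This implies the operator inequality.
\end{proof}

We now define the instance. Let $n\ge n_0$ be a power of two, let $1\le k\le n$ and $G\ge1$ be integers, and put $L=Gk$. Choose $\alpha>0$ with $L\alpha^2(1+4/k)\le1$. The space has dimension $1+L+Gn$, with basis vectors $\ket\bot$, $\ket{e_{g,r}}$ and $\ket{g,a}$ for $g\in[G]$, $r\in[k]$ and $a\in[n]$.

Let $h_1,\dots,h_k$ be distinct rows of the $n\times n$ Sylvester--Hadamard matrix. They are orthogonal, and $\pm h_r\in X_n$. There is one measurement $\mathcal M_v$ for each $v\in X_n$. Its \textit{principal outcomes} are the $2L$ orthonormal vectors
\[
\ket{f^v_{g,r,\sigma}}=\frac1{\sqrt2}\Big(\ket{e_{g,r}}+\frac1{\sqrt n}\sum_{a=1}^n(\sigma h_rv)_a\ket{g,a}\Big),\qquad g\in[G],\ r\in[k],\ \sigma=\pm1,
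\]
where $h_rv$ is the entrywise product. Its one remaining outcome is the projector onto their orthogonal complement. The unknown state is
\[
\ket{\psi_{\bm y}}=\kappa\ket\bot+\alpha\sum_{g,r}\ket{e_{g,r}}+\frac{2\alpha}{\sqrt n}\sum_{g,a}y_{g,a}\ket{g,a},
\]
where $y_1,\dots,y_G$ are independent and uniform in $X_n$, and $\kappa^2=1-L\alpha^2(1+4/k)$. We have
\begin{equation}\label{eq:amp}
\langle f^v_{g,r,\sigma}|\psi_{\bm y}\rangle=\frac\alpha{\sqrt2}\Big(1+\frac2n\,(\sigma h_rv)\cdot y_g\Big).
\end{equation}
So outcome $(g,r,\sigma)$ of $\mathcal M_v$ is impossible exactly when $(\sigma h_rv)\cdot y_g=-n/2$. Summing the squares of Eq.~\eqref{eq:amp} over $\sigma=\pm1$ gives at least $\alpha^2$. The principal outcomes of each measurement therefore have total probability at least $L\alpha^2$.

\begin{lemma}\label{lem:many}
Suppose a strategy uses $N\le c_0^2n/(64\alpha^2)$ copies and names one principal outcome of each $\mathcal M_v$. The probability that all the named outcomes are possible is at most $2L^2e^{-c_0n/2}$.
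\end{lemma}
\begin{proof}
An output $o$ assigns one of $2L$ labels to each $v\in X_n$. Fix a most frequent label $(g_o,r_o,\sigma_o)$, and let $V_o$ consist of the strings $\sigma_oh_{r_o}v$ for which $v$ receives this label. Then $V_o\subseteq X_n$ and $|V_o|\ge|X_n|/(2L)$. If $o$ is correct, then $y_{g_o}$ lies in
\[
U_o=\{y\in X_n:\ y\cdot v'\ne-n/2\text{ for all }v'\in V_o\}.
\]
By Lemma~\ref{lem:ip}, $|U_o|/|X_n|\le2Le^{-c_0n}$.

Fix $g$ and all strings other than $y_g$. Apply Lemma~\ref{lem:dom} to the dependence on $y_g$, with $\beta=2\alpha/\sqrt n$. The bound on $N$ gives $\Tr W\le e^{c_0n/2}$. Let $(F_o)$ be the strategy's POVM. The conditional probability of a correct output with $g_o=g$ is at most
\[
\sum_{o:\,g_o=g}\frac1{|X_n|}\sum_{y_g\in U_o}\Tr\big(F_o\ketbra{\psi_{\bm y}}^{\otimes N}\big)
\le2Le^{-c_0n}\sum_o\Tr(F_oW)\le2Le^{-c_0n/2}.
\]
Average over the other strings, and sum over the $G\le L$ values of $g$.
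\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The upper bound follows from Theorem~\ref{thm:upper}(c) with $K=d$ and constant $\epsilon$, by naming any outcome in the support of each $\bm b_i$.

For the lower bound, let $k=n$ be the largest power of two not exceeding $\min\{\log_2M,d/2\}$, and let $G=\lfloor d/(2n)\rfloor$. Then $|X_n|\le M$ and $d/4\le L\le d/2$. Choose $\alpha$ so that $\kappa=0$, which gives $\alpha^2\le1/L$, and delete $\ket\bot$. The principal outcomes of each measurement now form a basis of a $2L$-dimensional space containing the state. Extend them to a basis of $\mathbb C^d$. The added outcomes are always impossible, so we may assume that the strategy never names them. For large $C$ we have $n\ge n_0$ and $2L^2e^{-c_0n/2}<2/3$. Lemma~\ref{lem:many} gives $N>c_0^2nL/64$.
\end{proof}

\subsection{Sample Complexity of Outcome Listing}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
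By Eq.~\eqref{eq:mass}, it is enough to consider Problem~\ref{prob:list}. Put
\[
L_0=\lfloor(K-1)/2\rfloor\ge K/4,\qquad\lambda_1=\min\{M,\log(K/\delta)\},\qquad\lambda_2=\min\{\log_2M,d/2\}.
\]
The minimum in the theorem is at most $\lambda_1+2\lambda_2$. So it suffices to give one instance that requires $\Omega(K\lambda_1/\epsilon)$ copies and one that requires $\Omega(K\lambda_2/\epsilon)$.

\textit{The first bound.} Suppose that $L_0\ge256\delta$. Take $L=L_0$ and
\[
m=\min\big\{M,\ \lfloor\log_{16}(L_0/(16\delta))\rfloor\big\}.
\]
Then $m\ge1$, $m=\Omega(\lambda_1)$ and $16^{-m}L/4\ge4\delta$. If $N\le Lm/(320\epsilon)$, Lemma~\ref{lem:few} shows that a correct strategy fails with probability at least $(1-e^{-4\delta})/2$. This exceeds $\delta$ for $0<\delta\le1/3$, a contradiction.

If instead $L_0<256\delta$, then $K$ and $\lambda_1$ are bounded by constants, and we only need $N=\Omega(1/\epsilon)$. Take a measurement with $\ketbra1$ as an outcome. This outcome must be listed for the state $\sqrt{1-2\epsilon}\ket0+\sqrt{2\epsilon}\ket1$, and must not be listed for $\ket0$. The $N$-th tensor powers of these states have trace distance at most $\sqrt{2N\epsilon}$, which must be at least $1/3$.

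\textit{The second bound.} Let $C_0$ be a large constant. If $\lambda_2<C_0\log K$, then $\lambda_2\le C_0\lambda_1$ and the first instance suffices. Otherwise, let $n$ be the largest power of two not exceeding $\lambda_2$, and set
\[
k=\min\{n,L_0\},\qquad G=\lfloor L_0/k\rfloor,\qquad L=Gk,\qquad\alpha^2=2\epsilon/L.
\]
Then $L_0/2\le L\le L_0$ and $L\alpha^2(1+4/k)\le10\epsilon\le1$. The instance has $2^{n-1}\le M$ measurements, each with $2L+1\le K$ outcomes. If $k=n$, its dimension is $2L+1\le d$. Otherwise $G=1$, and its dimension is the integer $1+L_0+n\le d+1/2$, which is again at most $d$.

The principal outcomes have total probability at least $2\epsilon$, so every correct list contains one. A strategy for Problem~\ref{prob:list} therefore names a possible principal outcome of every measurement with probability at least $2/3$. Since $n\ge(C_0/2)\log K$, a large enough $C_0$ ensures $n\ge n_0$ and $2L^2e^{-c_0n/2}<2/3$. By Lemma~\ref{lem:many},
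\[
N>\frac{c_0^2\,nL}{128\,\epsilon}=\Omega\Big(\frac{K\lambda_2}\epsilon\Big),
\]
as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Suppose first that $M\le\log(MK/\delta)$. Since $\delta\ge2^{-K}$, this gives $M=O(K)$ and $\log(M/\delta)=O(K)$. Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} then both give order $MK/\epsilon$.

Otherwise the term $M$ can be dropped from the minimum. For pure states with $d=O(K)$ we have $d+\log(1/\delta)=\Theta(K)$, and Theorem~\ref{thm:upper}(c) matches the lower bound. For mixed states with $\log M\le d$ we have $\log(MK/\delta)\le2d+\log(1/\delta)$, and Theorem~\ref{thm:upper}(b) is within a factor $O(\log(MK))$ of it.
\end{proof}

\section{Total Variation Distance Close to One}

This section proves Theorem~\ref{thm:TV}. Its task is to make the \textit{overlap} $\sum_j\min\{b_{i,j},p_{i,j}\}$ at least $1/(4\sqrt K)$ for every $i$.

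For commuting measurements, take $N=\lceil\log_2(3M)\rceil\le2\sqrt K$ copies. Let $\bm b_i$ be the average of the uniform and empirical distributions. Call $j$ light if $p_{i,j}\le1/\sqrt K$, and heavy otherwise. A light outcome contributes at least $\min\{p_{i,j},1/(2K)\}\ge p_{i,j}/(2\sqrt K)$ to the overlap, which is enough if the light outcomes have mass at least $1/2$. If they do not, a heavy outcome is sampled except with probability $2^{-N}\le1/(3M)$. That outcome contributes at least $\min\{1/\sqrt K,1/(2N)\}\ge1/(4\sqrt K)$. A union bound over $i$ gives the first claim.

The lower bound combines a birthday argument with a hidden basis, as in information locking \cite{DHLST}. In prime dimension $K$ there are $K+1$ mutually unbiased bases \cite{WF}. Their vectors $\ket{v_{i,j}}$ form a $2$-design \cite{KR}, so for every $F\succeq0$,
\begin{equation}\label{eq:design}
\sum_{i,j}\langle v_{i,j}|F|v_{i,j}\rangle^2=(\Tr F)^2+\Tr(F^2)\le2(\Tr F)^2.
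\end{equation}
Let $s=\lfloor\sqrt K/20\rfloor$ and suppose that $N\le\sqrt s/30$. Choose $i\in[K+1]$ and $x_1,\dots,x_s\in[K]$ independently and uniformly, and put
\[
\rho=\frac1s\sum_{r=1}^s\ketbra{v_{i,x_r}}.
\]
There are finitely many such states, so we may assume that the strategy has finitely many outputs. The overlap for basis $i$ is at most $\sum_{r=1}^sw_{i,x_r}$, where $w_{i,j}=\min\{b_{i,j},1/s\}$.

Prepare each copy by choosing a uniform $r\in[s]$. The $N$ choices are distinct except with probability $N^2/(2s)\le1/1800$. Condition on distinct choices, which by symmetry we take to be $1,\dots,N$.

For $r>N$, the value $x_r$ is independent of $i$ and of the output, so $\mathbb E\,w_{i,x_r}\le1/K$. For $r\le N$, average over all $x_{r'}$ with $r'\ne r$. This makes the other copies maximally mixed, whatever $i$ is. The strategy thus acts on copy $r$ as a POVM $(F_o)$ that does not depend on $i$, and $\sum_o\Tr F_o=K$. Every output $o$ satisfies $\sum_{i,j}(w^o_{i,j})^2\le(K+1)/s$. Cauchy--Schwarz and Eq.~\eqref{eq:design} give
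\[
\mathbb E\,w_{i,x_r}=\frac1{K(K+1)}\sum_o\sum_{i,j}w^o_{i,j}\langle v_{i,j}|F_o|v_{i,j}\rangle\le\sqrt{\frac2{s(K+1)}}.
\]
The conditional expected overlap is therefore at most $s/K+N\sqrt{2/(sK)}<1/(10\sqrt K)$. By Markov's inequality, the strategy succeeds with probability at most $2/5+1/1800<2/3$. Hence $N>\sqrt s/30=\Omega(K^{1/4})$ is necessary.

\section{Open Problems}

\textbf{Tight bounds for mixed states.}

(1) Can the factor $\log(MK)$ in Corollary~\ref{cor:tight} be removed? Our reduction would remove it if $m$ two-outcome measurements could be estimated to constant accuracy from $O(\log(m/\delta))$ copies.

(2) Theorem~\ref{thm:lower} stops growing with $M$ once $\log M$ reaches $d$, as it must for pure states. For mixed states with $K\ll d$, does the complexity continue to grow like $\min\{d^2,K\log M\}/\epsilon$?

\textbf{Other measures of error.}

(3) Is there an unbounded gap between commuting and general measurements for $D(\bm p_i\|\bm b_i)$, or for total variation distance at small constant error? Both allow impossible outcomes in the estimate, so a proof cannot go through Outcome Listing.

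\end{document}
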